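# Optimal posterior contraction for sparse Bayesian multidimensional scaling in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian multidimensional scaling infers $N$ latent locations from a subset of their noisy pairwise distances. Sheth, Smith and Holbrook state a consistency theorem for one-dimensional locations, with uniform error $\ell^{-1/2+\alpha}$ when each object keeps $\ell\gg\log^2N$ distances. We prove a uniform error bound of order $\sqrt{\log N/\ell}$ in every fixed dimension, for a Gaussian prior truncated to a cube and with unknown hyperparameters. The bound holds on every observation graph with minimum degree at least $\ell$ and vertex connectivity at least $C\log N$. A matching lower bound holds even when the entries are chosen adaptively, so no linear-time method is uniformly consistent. The order $\log N$ of the connectivity cannot be reduced, and the example showing this also shows that the hypothesis of the earlier theorem is insufficient. Finally, for a Gaussian prior truncated to a ball in dimension at least two, the error with $B$ bands has exact order $\min\{1,\sqrt{\log N/B}+\sqrt{N/B^3}\}$. Consistency then holds if and only if $B\gg N^{1/3}$.

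## 1 Introduction

Multidimensional scaling represents $N$ objects as points of $\mathbb R^D$ whose distances approximate given dissimilarities. Its Bayesian form (BMDS), due to Oh and Raftery (2001), treats each dissimilarity as a latent distance observed with truncated Gaussian error. One evaluation of the likelihood costs $O(N^2)$ operations. Sheth, Smith and Holbrook (2024), henceforth SSH, lower this cost by keeping only some diagonals ("bands") or columns ("landmarks") of the data. They call the result sparse BMDS (sBMDS).

Theorem 1 of SSH concerns $D=1$. It asserts that a posterior draw recovers all locations to within $O(\ell_N^{-1/2+\alpha})$, for $0<\alpha<0.1$, if each row keeps $\ell_N\gg\log^2N$ entries and the rows overlap enough. The authors regard the dimension as the main limitation and sketch a possible extension. They also ask how many bands are needed, and whether a data-informed choice of entries can give consistency in linear time.

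Related results treat other observation schemes. Sheth, Smith and Holbrook (2026) prove consistency in fixed dimension, without a rate, for a surrogate likelihood that approximates every pairwise term. They note that subsampled matrices still lack guarantees for $D>1$. Vishwanath and Arias-Castro (2025) obtain the uniform rate $\sqrt{\log N/N}$ for classical scaling of a complete matrix. Perturbation bounds for incomplete data are available for random geometric graphs (Javanmard and Montanari, 2013), landmarks (Arias-Castro, Javanmard and Pelletier, 2020) and lateration graphs (Arias-Castro and Vishwanath, 2023). On a general graph there are two further difficulties. There may be no small rigid pieces to start from, and errors may accumulate along long paths.

We overcome both with a plan taken from SSH: a row locates its object up to a symmetry of the prior, and other entries resolve the symmetry. We apply this plan only to objects near one well-chosen point and its symmetric images, and we locate all objects from these. The symmetry is resolved by counting cuts, as in work on discrete label recovery (Globerson et al., 2015; Chen, Suh and Goldsmith, 2016). When the prior has continuous symmetries, errors do accumulate, and we determine by how much. That analysis uses the alignment of patches (Cucuringu, Lipman and Singer, 2012) and the slow rotations of Mermin and Wagner (1966), whose role in group synchronization was studied by Abbe et al. (2018).

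Section 2 sets out the models and states the main theorem. Section 3 shows that its rate and connectivity requirement are sharp, and then treats a rotation-invariant prior. Section 4 discusses what remains open. The appendices contain the proofs.

## 2 Methods

### 2.1 Bayesian multidimensional scaling

Write $[N]=\{1,\dots,N\}$, and let $N_A$ denote a Gaussian law truncated to $A$. Given locations $X=(x_1,\dots,x_N)$ in $\mathbb R^D$, the entries of the symmetric dissimilarity matrix $\Delta$ are independent with

$$\delta_{nn'}\sim N_{(0,M)}(|x_n-x_{n'}|,\sigma^2),\qquad n<n'. \tag{1}$$

We consider two models for the locations.

**Cube model.** All coordinates of all $x_n$ are i.i.d. $N_I(0,1)$, where $I=[a,b]$. The hyperparameter $\theta=(a,b,\sigma,M)$ has a prior $\nu$ with compact support $\Theta\subset\{a<b,\ \sigma>0,\ M>0\}$. The data are generated at a fixed $\theta_0=(a_0,b_0,\sigma_0,M_0)$ satisfying $\nu\{|\theta-\theta_0|\le r\}\ge cr^4$ for small $r$. This covers known hyperparameters, and any density bounded below on a convex support containing $\theta_0$. For $D=1$ this is the model of SSH. We write $\bar\theta=(-b,-a,\sigma,M)$. The pairs $(X,\theta)$ and $(-X,\bar\theta)$ cannot be distinguished.

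**Ball model.** Here $D\ge2$, and the $x_n$ are i.i.d. standard Gaussian vectors truncated to a ball centered at the origin. The radius, $\sigma$ and $M$ are known.

Since (1) is invariant under isometries $\phi$ of $\mathbb R^D$, we measure error by the pseudometric

$$\operatorname{dist}(X,Y)=\min_\phi\max_{n}|y_n-\phi(x_n)|.$$

Positive constants $c,C$ may change from line to line. They depend on $D$ and the model, but never on $N$ or on which entries are kept. We take $N$ sufficiently large throughout.

Let $f_\theta(\delta\mid t)=e^{-(\delta-t)^2/2\sigma^2}/\zeta_\theta(t)$ be the density in (1) at distance $t$. Write $f$ for this density at the true parameters, and $\mu(t)$ for its mean. We have $\partial_t\log f=(\delta-\mu(t))/\sigma^2$ and $\mu'(t)=\operatorname{Var}(\delta)/\sigma^2$. Hence $\mu$ is Lipschitz, $\mu'$ is bounded below on bounded intervals, and

$$\Big|\log\frac{f(\delta\mid t')}{f(\delta\mid t)}\Big|\le C|t-t'|,\qquad \mathrm{KL}\big(f(\cdot\mid t),f(\cdot\mid t')\big)\le C(t-t')^2. \tag{2}$$

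### 2.2 Sparse likelihoods and their graphs

The retained pairs form a deterministic graph $G$ on $[N]$, and $J_n$ denotes the set of neighbors of $n$. The sBMDS likelihood is the product of $f_\theta(\delta_{nn'}\mid |x_n-x_{n'}|)$ over the edges of $G$. Landmark sBMDS keeps the pairs with $\min(n,n')\le L$. Banded sBMDS keeps those with $|n-n'|\le B$. In both cases $1\le B,L\le N-1$.

We write $\tilde X$ for a draw from the marginal posterior of the locations. Probabilities refer to the joint law of $X$, $\Delta$ and $\tilde X$.

### 2.3 Posterior consistency

The following assumption involves a constant $C_*$, which Theorem 1 supplies.

**Assumption 1.**

1. For all $n$, $|J_n|\ge\ell_N\ge C_*\log N$.
2. The graph $G$ remains connected after deleting any set of fewer than $C_*\log N$ vertices.

**Remark 1.** Landmark sBMDS satisfies Assumption 1 with $\ell_N=L$ once $L\ge C_*\log N$. Deleting fewer than $L$ vertices leaves a landmark, which is adjacent to every other vertex.

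**Remark 2.** Banded sBMDS satisfies Assumption 1 with $\ell_N=B$ once $B\ge C_*\log N$. After fewer than $B$ deletions, consecutive surviving indices differ by at most $B$. In particular, adding $\lceil C_*\log N\rceil$ bands to any graph secures part 2. No two rows are required to share $\ell_N$ indices.

**Theorem 1.** *Fix $D\ge1$ and consider the cube model. There exist $C_*,C>0$ such that the following holds for every graph satisfying Assumption 1. With probability at least $1-C/N$, there is a signed permutation matrix $h$ such that*

$$\max_{n\in[N]}|\tilde x_n-hx_n|\le C\sqrt{\frac{\log N}{\ell_N}}.$$

*If $D=1$ and $a_0\ne-b_0$, part 2 of Assumption 1 can be omitted. If in addition $\bar\theta_0\notin\Theta$, one can take $h=1$.*

*Proof.* See Appendix A. ∎

Theorem 1 removes the restriction on dimension, and it gives consistency as soon as $\ell_N/\log N\to\infty$. At the choice $\ell_N\asymp\sqrt N$ made by SSH, it replaces their polynomial loss $\ell_N^\alpha$ by $\sqrt{\log N}$. Some ambiguity $h$ is unavoidable, because the prior and the likelihood have symmetries in common.

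## 3 Results

### 3.1 Optimal accuracy

The next bound applies to any procedure that reads entries of $\Delta$ one at a time. Each choice may depend on the values already read, on the true hyperparameters, and on independent randomness. An sBMDS posterior draw is one such procedure.

**Theorem 2.** *In either model, if a procedure reads at most $m$ entries, $1\le m\le\binom N2$, and returns $\hat X$, then*

$$\mathbb P\Big[\operatorname{dist}(\hat X,X)\le c\min\Big\{1,\sqrt{\frac{N\log N}{m}}\Big\}\Big]\le \frac{C}{\sqrt N}.$$

*Proof.* See Appendix B.1. ∎

The rate in Theorem 1 is therefore exact whenever $G$ has $O(N\ell_N)$ edges. In the cube model, bands and landmarks are optimal among all designs of the same size, up to constants. They are consistent if and only if their number, divided by $\log N$, tends to infinity.

Theorem 2 also answers the linear-time question of SSH for the uniform error. Even $O(N\log N)$ adaptively chosen entries are too few.

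### 3.2 Sensitivity to connectivity

SSH partition each $J_n$ into a fixed number of parts of size at least $\ell_N\gg\log^2N$. They link two objects if these have $\ell_N$ common neighbors outside one part of each partition, and they assume that the links form a connected graph. This condition allows $G$ to have cut vertices.

**Proposition 1.** *Consider the cube model with $D\ge1$ and $[a_0,b_0]=[-1,1]$. For infinitely many $N$ there is a graph that satisfies the assumption of SSH with $\ell_N\asymp N^{1/4}$, is $\lfloor c\log N\rfloor$-vertex-connected, and on which every estimator obeys*

$$\mathbb P[\operatorname{dist}(\hat X,X)<1/3]\to0.$$

*Proof.* See Appendix B.2. ∎

Thus part 2 of Assumption 1 has the best possible order, even when the degrees are polynomial in $N$. Proposition 1 also shows that Theorem 1 of SSH needs a further hypothesis when the interval is symmetric, even if its conclusion is read up to a global sign.

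### 3.3 Sensitivity to the prior

A rotation-invariant prior gives no information about the orientation of a group of objects. The orientation can then drift along a band.

**Theorem 3.** *In the ball model, uniformly in $L$ and $B$,*

$$\mathbb E\operatorname{dist}(\tilde X,X)\asymp\begin{cases}\min\Big\{1,\sqrt{\dfrac{\log N}{L}}\Big\}&\text{with }L\text{ landmarks},\\[3mm] \min\Big\{1,\sqrt{\dfrac{\log N}{B}}+\sqrt{\dfrac{N}{B^3}}\Big\}&\text{with }B\text{ bands}.\end{cases}$$

*The lower bounds hold for every estimator based on the retained entries, with probability at least $1/4$.*

*Proof.* See Appendix C. ∎

In this model, banded sBMDS is consistent exactly when $B/N^{1/3}\to\infty$. In that range it matches the accuracy of $B$ landmarks exactly when $B\gtrsim\sqrt{N/\log N}$. The second threshold is close, as a function of $N$, to the rule of about $D\sqrt N$ bands that SSH draw from experiments.

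## 4 Discussion

Whether the one-dimensional theory extends to higher dimensions depends on the prior. For the cube, whose symmetry group is finite, it extends at the optimal rate to every sufficiently connected graph. For the ball, it extends for landmarks but fails for narrow bands.

Several questions remain. We have not tracked how the constants depend on $D$. Theorem 3 assumes known hyperparameters and covers only the two standard designs. Lemma 8 gives a lower bound for the ball model on any graph, but we have no general upper bound to go with it. Finally, all our results concern the largest error over the objects, and average errors may have smaller thresholds.

## Appendix A: Proof of Theorem 1

Put $\epsilon=\sqrt{\log N/\ell_N}$. The constant $C_*$ is chosen last, so $\epsilon\le C_*^{-1/2}$ is as small as we need. Let $\Theta'=\Theta\cup\{\bar\theta:\theta\in\Theta\}$ and $I_0=[a_0,b_0]$.

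Let $H$ be the group of signed permutation matrices that preserve $I_0^D$. It contains all of them if $I_0=-I_0$, and only the permutation matrices otherwise.

We construct an estimator and then transfer its accuracy to the posterior. The estimator is only a device of the proof, so it may depend on $\theta_0$.

### A.1 Consistent Estimates of Orbits

Let $Y\sim N_I(0,1)^{\otimes D}$ and $T=|x-Y|$. Given $x_n=x$, the entries of row $n$ are i.i.d. Their law $Q_{x,\theta}$ has density $g(\delta)=\mathbb Ef_\theta(\delta\mid T)$ on $(0,M)$. Let $\Psi_k(x,\theta)$ be its $k$th moment.

Rescale $I^D$ to $[0,1]^D$ and differentiate under the integral. For smooth $\psi$, the derivative of $\mathbb E\psi(T)$ in a given direction of $(x,a,b)$ then has the form

$$\mathcal L\psi=\mathbb E[\psi'(T)\xi+\psi(T)\xi'], \tag{3}$$

where $\xi,\xi'$ are bounded and do not depend on $\psi$. The same calculation and dominated convergence show that each $\Psi_k$ is $C^1$ in $(x,\theta)$, for all $x\in\mathbb R^D$.

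Fix numbers

$$0<u_1<\dots<u_D<r_1:=\sqrt2\,u_1<(b_0-a_0)/4,$$

and set $z=(a_0+u_1,\dots,a_0+u_D)$. The points $hz$, $h\in H$, are distinct. Define the finite set

$$\mathcal F=\{(hz,\theta_0),\ (-hz,\bar\theta_0):h\in H\}.$$

**Lemma 1.** *(i) If $x\in I^D$ and $Q_{x,\theta}=Q_{z,\theta_0}$, then $(x,\theta)\in\mathcal F$. (ii) At each point of $\mathcal F$, the gradients of $\Psi_1,\Psi_2,\dots$ span $\mathbb R^{D+4}$.*

*Proof.* (i) The support of $Q_{x,\theta}$ determines $M$. The density $g$ extends analytically to $\mathbb R$, and $\delta^{-2}\log g(\delta)\to-1/(2\sigma^2)$ as $\delta\to\infty$. This determines $\sigma$. Uniqueness of Laplace transforms then determines $F(r)=\mathbb P[T\le r]$.

The largest possible value of $T$ is at most $\sqrt D(b-a)$, and at $(z,\theta_0)$ it exceeds $\frac34\sqrt D(b_0-a_0)$. Hence $b-a>2r_1$.

Let $v_d\ge0$ be the distance from the coordinate $x_d$ to a nearest endpoint of $I$. Put $s_d=1$ if that endpoint is $a$, and $s_d=-1$ if it is $b$. Let $y_d=s_dx_d$, and let

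$$p=e^{-|x|^2/2}\Big(\int_a^be^{-t^2/2}\,dt\Big)^{-D}$$

be the prior density at $x$. For $r<r_1$,

$$F(r)=p\int_{|w|\le r,\ w_d\ge-v_d\ \forall d}e^{-\langle y,w\rangle-|w|^2/2}\,dw.$$

Let $F^\circ(r)$ be the same expression with the constraints for which $v_d>0$ removed. By scaling, $F^\circ$ is entire. For $v_d>0$, let $K_d(r)$ be the contribution to $F^\circ(r)$ from the cap $\{w_d<-v_d\}$. Let $v_*$ be the least positive $v_d$, or $\infty$ if there is none. The caps are disjoint for $r<\sqrt2v_*$, so

$$F=F^\circ-\sum_{d:\,v_d>0}K_d\qquad\text{on }\big(0,\min(r_1,\sqrt2v_*)\big). \tag{4}$$

Parametrize the cap by $w_d=-\tau$, where $\tau=v_d+(r-v_d)\lambda$ and $\lambda\in[0,1]$. Write the other coordinates as $\varrho\,\omega$, where $|\omega|\le1$ and

$$\varrho^2=r^2-\tau^2=(r-v_d)(1-\lambda)(r+\tau).$$

The Jacobian is $(r-v_d)\varrho^{D-1}$. Thus $K_d$ is positive and jointly analytic in $(r,v_d,y,p)$ for $r>v_d$, while it vanishes for $r\le v_d$.

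Since all caps enter (4) with the same sign, the points of that interval where $F$ is not analytic are exactly the $v_d$ lying in it. At $(z,\theta_0)$ these points are $u_1,\dots,u_D$. Comparing the first such point gives $v_*=u_1$. Comparing all of them gives $v_d=u_d$ for every $d$, after a permutation of coordinates.

In particular every $v_d$ is positive, so $\omega$ ranges over the whole unit ball. The integral of the exponential over $\omega$ is then even in $\varrho$, hence analytic in $\varrho^2$. Consequently

$$K_d(r)=(r-v_d)^{(D+1)/2}\,\Gamma_d(r),\qquad \Gamma_d(v_d)=c_D\,p\,v_d^{(D-1)/2}e^{y_dv_d-v_d^2/2}, \tag{5}$$

where $c_D>0$ and $\Gamma_d$ is smooth in $(r,v_d,y,p)$ up to and including $r=v_d$.

By (4) and analytic continuation, $F$ determines $F^\circ,K_1,\dots,K_D$ in turn. The leading term of $F^\circ$ at zero determines $p$, and then (5) determines $y$. So $y=z$, and each interval $s_dI$ has left endpoint $y_d-v_d=a_0$. The value of $p$ now forces its right endpoint to be $b_0$. We have shown that $s_dx_d=z_d$ and $s_dI=I_0$ for all $d$, which proves (i).

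(ii) Let a dot denote differentiation, at a point of $\mathcal F$, in a direction that annihilates every $\Psi_k$. Consider the signed measure on $[0,M]$ with density $\dot g$ and an atom of mass $\dot Mg(M)$ at $M$. All its moments vanish, so $\dot M=0$ and $\dot g=0$ on $(0,M)$. By analyticity, $\dot g=0$ on $\mathbb R$. Formula (3) gives

$$\dot g(\delta)/g(\delta)=\dot\sigma\,\delta^2/\sigma^3+O(\delta)\qquad(\delta\to\infty),$$

so $\dot\sigma=0$.

It follows that $\mathcal Lf_\theta(\delta\mid\cdot)=0$ for all $\delta$. That is, the compactly supported distribution $\mathcal L$, multiplied by the positive smooth function $e^{-t^2/2\sigma^2}/\zeta_\theta(t)$, has zero Laplace transform. Thus $\mathcal L=0$, and so $\dot F=0$ on $(0,r_1)\setminus\{u_1,\dots,u_D\}$.

Differentiating (4) and continuing analytically gives $\dot F^\circ=0$, and then $\dot K_d=0$ on $(u_d,\infty)$ for each $d$ in turn. The first identity gives $\dot p=0$. By (5), the others read

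$$-\frac{(D+1)\,\dot v_d}{2(r-v_d)}+\frac{\dot\Gamma_d(r)}{\Gamma_d(r)}=0.$$

Letting $r\downarrow v_d$ gives $\dot v_d=0$, and then $\dot y_d=0$. Hence $\dot x=0$, and one of $\dot a,\dot b$ vanishes. Since $\dot p=0$, so does the other. ∎

**Lemma 2.** *There is $k_0$ such that the following holds for $\Psi=(\Psi_1,\dots,\Psi_{k_0})$ and every sufficiently small closed ball $U$ centered at $z$. For all $y\in U$, $\theta\in\Theta'$ and $x\in I^D$, there is $h\in H$ with*

$$\min\big\{|x-hy|+|\theta-\theta_0|,\ |x+hy|+|\theta-\bar\theta_0|\big\}\le C_0\,|\Psi(x,\theta)-\Psi(y,\theta_0)|.$$

*Proof.* By Lemma 1(ii), for large $k_0$ each point of $\mathcal F$ has an open neighborhood on which $|\Psi(\omega)-\Psi(\omega')|\ge c|\omega-\omega'|$. This persists when $k_0$ is increased.

Remove these neighborhoods from the compact set $\{(x,\theta):\theta\in\Theta',\,x\in I^D\}$. At each remaining point, some moment differs from that of $Q_{z,\theta_0}$, by Lemma 1(i). By compactness we can increase $k_0$ so that $|\Psi-\Psi(z,\theta_0)|\ge2\eta>0$ on the remaining set.

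Take $U$ so small that, for all $y\in U$, we have $|\Psi(y,\theta_0)-\Psi(z,\theta_0)|\le\eta$ and the points $(hy,\theta_0)$ and $(-hy,\bar\theta_0)$ lie in the corresponding neighborhoods. All these points have the same image under $\Psi$. This proves the claim if $(x,\theta)$ lies in one of the neighborhoods. Otherwise the right side is at least $C_0\eta$, while the left side is bounded. ∎

Fix such a ball $U$ in the interior of $I_0^D$, with radius $\rho$. If $H$ is nontrivial, we also require $12\rho\le r_0:=\min_{h\ne1}|z-hz|$.

Give each edge of $G$ one of three colors, independently and uniformly. We append the colors to the data, which does not change the posterior. Let $\mathbb P_\theta$ be the law of the locations and the data under $\theta$. We call an event *overwhelmingly likely* if its $\mathbb P_\theta$-probability is $1-O(N^{-13})$, uniformly over the $\theta$ under consideration.

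Let $\hat\Psi_n$ be the vector of the first $k_0$ empirical moments of the color-1 entries in row $n$. By the Chernoff and Hoeffding inequalities, it is overwhelmingly likely for $\theta\in\Theta'$ that each row has at least $\ell_N/4$ such entries and that

$$\max_n|\hat\Psi_n-\Psi(x_n,\theta)|\le C_1\epsilon. \tag{6}$$

From now on consider

$$\theta\in\Theta_N:=\{\theta\in\Theta':|\theta-\theta_0|\le2C_0C_1\epsilon\}.$$

Then (6) implies $|\hat\Psi_n-\Psi(x_n,\theta_0)|\le C_2\epsilon$. Call $n$ an *anchor* if some $\hat z_n\in U$ satisfies $|\hat\Psi_n-\Psi(\hat z_n,\theta_0)|\le C_2\epsilon$, and choose such a point for each anchor.

On the event (6), Lemma 2 gives each anchor an element $h_n\in H$ with

$$|x_n-h_n\hat z_n|\le C\epsilon\le\rho. \tag{7}$$

Indeed, the second alternative in Lemma 2 is impossible for small $\epsilon$ if $\bar\theta_0\ne\theta_0$. If $\bar\theta_0=\theta_0$, it reduces to the first, because then $-H=H$.

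Let $S_h$ be the class of anchors with $h_n=h$. Every $n$ with $x_n\in hU$ is an anchor, since $h^{-1}x_n$ is an admissible choice of $\hat z_n$. Hence

$$S_h\supset S_h^-:=\{n:x_n\in hU\}.$$

### A.2 Consistent Estimates of Anchor Classes

Fix balls $U_0,\dots,U_D\subset U$ about affinely independent points. Take them so small that any choice of one point from each is affinely independent, uniformly in the choice. By Chernoff's inequality, it is overwhelmingly likely that

$$\#\{j\in J_n:\ x_j\in hU_i,\ \{n,j\}\text{ has color }k\}\ge c|J_n|\qquad\text{for all }n,h,i,k. \tag{8}$$

We use two published results about graphs on at most $N$ vertices. The constants in both are absolute.

* **Vertex sampling** (Censor-Hillel et al., 2017). Suppose each vertex of a $\kappa$-vertex-connected graph on $N$ vertices is kept independently with probability $p\ge C\sqrt{\log N/\kappa}$. Then the induced graph is $c\kappa p^2$-vertex-connected with probability at least $1-N^{-c}$.
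* **Cut counting** (Karger and Stein, 1996). In a $\lambda$-edge-connected graph, for every $s\ge\lambda$, at most $N^{Cs/\lambda}$ vertex sets have $s$ or fewer boundary edges.

**Lemma 3.** *It is overwhelmingly likely that the data of colors 1 and 2 recover the partition $\{S_h\}_{h\in H}$, without its labels.*

*Proof.* If $H$ is trivial there is nothing to prove. Otherwise we first show that the color-2 graph on each $S_h$ is $\lambda$-edge-connected, with $\lambda=cC_*\log N$.

The set $S_h^-$ contains each vertex independently with probability at least some $p_0>0$. For a fixed integer $r$, it can be coupled to contain $r$ independent samples of rate $p_0/r$. Choose $r$ large and then $C_*$ large. By part 2 of Assumption 1 and vertex sampling, it is overwhelmingly likely that one of these samples induces a graph of connectivity at least $cC_*\log N$. It is also overwhelmingly likely that every vertex has at least $c\ell_N$ neighbors in each sample. A cut of $S_h^-$ either splits that sample or separates some vertex from all of it. So the graph induced on $S_h^-$ is $cC_*\log N$-edge-connected.

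A cut with $s$ edges has fewer than $s/4$ edges of color 2 with probability at most $e^{-cs}$. By cut counting and a union bound, it is overwhelmingly likely that this happens for no cut of $S_h^-$. Finally, (8) extends the edge connectivity of the color-2 graph from $S_h^-$ to every superset, including $S_h$. After decreasing $c$, (8) also gives at least $\lambda$ color-2 edges between any two classes.

Now condition on the locations, the colors and the color-1 data. By (7), two anchors are at distance at most $r_0/3$ if they are in the same class, and at least $2r_0/3$ otherwise. Let $\tau$ be the midpoint of $\mu(r_0/3)$ and $\mu(2r_0/3)$. Among maps $\chi$ from the anchors to $H$, maximize

$$\sum_{\{i,j\}}(\tau-\delta_{ij})\,\mathbf 1\{\chi_i=\chi_j\},$$

where the sum runs over color-2 edges between anchors.

Let $s(\chi)$ count the edges on which "same label" and "same class" disagree. If $\chi$ induces the wrong partition, it splits a class or merges two classes, so $s(\chi)\ge\lambda$. The score of the true labeling minus that of $\chi$ is a sum of $s(\chi)$ independent bounded variables, each with mean at least $c$. It is nonpositive with probability at most $e^{-cs(\chi)}$.

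The map $\chi$ is determined by the $|H|^2$ sets $\{n\in S_h:\chi_n=h'\}$. Each has at most $s(\chi)$ boundary edges within its class. By cut counting, the probability of error is at most

$$\sum_{s\ge\lambda}N^{C|H|^2s/\lambda}e^{-cs}=O(N^{-13})$$

when $C_*$ is large. ∎

### A.3 Completing the Proof

Call a family of points *well spread* if its empirical covariance matrix has least eigenvalue at least a fixed $c>0$. The next lemma is a least-squares version of trilateration.

**Lemma 4.** *Let $x$ and $z_j,\hat z_j$, $j\le k\le N$, be deterministic points of a fixed ball. Suppose the $z_j$ are well spread and $k^{-1}\sum_j|\hat z_j-z_j|^2\le\eta^2$. Let the $\delta_j$ be independent and uniformly bounded, with $|\mathbb E\delta_j-\mu(|x-z_j|)|\le\eta$. Let $\hat x$ minimize $\sum_j(\delta_j-\mu(|y-\hat z_j|))^2$ over $y$ in a $1/N$-net of the ball with $O(N^D)$ points. Then, with probability $1-O(N^{-14})$,*

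$$|\hat x-x|\le C\big(\eta+\sqrt{\log N/k}\big).$$

*Proof.* Use the normalized inner product on $\mathbb R^k$, and put $m_y=(\mu(|y-\hat z_j|))_j$. Let $x'$ be a net point nearest to $x$, so that $\|\mathbb E\delta-m_{x'}\|\le C(\eta+1/N)$. By minimality,

$$\|m_{\hat x}-m_{x'}\|^2\le2\langle\delta-m_{x'},\,m_{\hat x}-m_{x'}\rangle.$$

By Hoeffding's inequality, with the stated probability every net point $y$ satisfies

$$\langle\delta-\mathbb E\delta,\,m_y-m_{x'}\rangle\le C\sqrt{\log N/k}\;\|m_y-m_{x'}\|.$$

Hence $\|m_{\hat x}-m_{x'}\|\le C(\eta+\sqrt{\log N/k})$. Since $\mu$ is bi-Lipschitz on bounded intervals, a bound of the same form holds for the vector with entries

$$|\hat x-z_j|^2-|x-z_j|^2=|\hat x|^2-|x|^2-2\langle\hat x-x,z_j\rangle.$$

The empirical variance of these entries is at least $4c|\hat x-x|^2$. ∎

Select the recovered class that contains the anchor of smallest index. It equals $S_h$ for some $h$. For each $n$, apply Lemma 4 to the color-3 edges from $n$ into this class, conditionally on everything except the color-3 data. Take $x=h^{-1}x_n$, $z_j=h^{-1}x_j$ and, by (7) and the definition of $\Theta_N$, $\eta=C\epsilon$.

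By (8), there are at least $c\ell_N$ such edges. Also by (8), a fixed fraction of the $z_j$ lies in each $U_i$, so the $z_j$ are well spread. We obtain an estimator $\hat X$ for which

$$\min_{h\in H}\max_n|x_n-h\hat x_n|\le C\epsilon \tag{9}$$

is overwhelmingly likely for $\theta\in\Theta_N$. If instead $\bar\theta\in\Theta_N$, the same holds with $-H$ in place of $H$, by negating all locations.

The transfer to the posterior rests on the fact that, under the full prior, a posterior draw and the truth are exchangeable given the data. This is known as the Nishimori identity (see Iba, 1999).

**Lemma 5.** *Let $\mathcal E$ be a set of triples $(\theta,X,\mathrm{data})$ whose $\mathbb P_\theta$-probability is $O(N^{-13})$, uniformly in $\theta\in\Theta$. Under $\theta_0$, a joint posterior draw satisfies $(\tilde\theta,\tilde X,\mathrm{data})\in\mathcal E$ with probability $O(1/N)$.*

*Proof.* Let $\beta\in[0,1]$ be the posterior probability of $\mathcal E$, which is a function of the data. Bayes' formula gives $\int\mathbb E_\theta\beta\,d\nu(\theta)=O(N^{-13})$. Coupling the locations and then the entries shows that $\mathbb P_\theta$ and $\mathbb P_{\theta_0}$ are within total variation distance $CN^2|\theta-\theta_0|$. Thus $\mathbb E_{\theta_0}\beta\le\mathbb E_\theta\beta+C/N$ whenever $|\theta-\theta_0|\le N^{-3}$. Average over this set, whose $\nu$-mass is at least $cN^{-12}$. ∎

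*Proof of Theorem 1.* By Lemma 5, with probability $1-O(1/N)$, inequality (6) holds for both $(X,\theta_0)$ and $(\tilde X,\tilde\theta)$, and some $x_n$ lies in $U$. For that $n$,

$$|\Psi(\tilde x_n,\tilde\theta)-\Psi(x_n,\theta_0)|\le2C_1\epsilon.$$

By Lemma 2, either $\tilde\theta$ or its reflection belongs to $\Theta_N$.

Apply Lemma 5 again, to the event that $\theta$ or $\bar\theta$ belongs to $\Theta_N$ and the corresponding form of (9) fails. With probability $1-O(1/N)$, both $X$ and $\tilde X$ are then uniformly within $C\epsilon$ of signed permutations of the same $\hat X$. This proves the main claim.

If $D=1$ and $a_0\ne-b_0$, then $H$ is trivial, and part 2 of Assumption 1 was never used. If also $\bar\theta_0\notin\Theta$, then $\tilde\theta$ is bounded away from $\bar\theta_0$. Only (9) itself can then apply, and $h=1$. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

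In this appendix, $\pi(\cdot)$ is the conditional density of $X$ given the entries read, under the true hyperparameters. We condition on any auxiliary randomness. Even for an adaptive procedure, $\pi$ is proportional to the prior density times the likelihood of the entries read.

**Lemma 6.** *Let $A$ be a set of configurations that depends on the data. Let $T_k$ be injective, volume-preserving maps with domains $\mathcal D_k$, such that the sets $T_k(A\cap\mathcal D_k)$ are disjoint. Put*

$$\Lambda(X)=\sum_{k:\,X\in\mathcal D_k}\frac{\pi(T_kX)}{\pi(X)}.$$

*Then $\mathbb P[X\in A]\le1/t+\mathbb P[\Lambda(X)<t]$ for every $t>0$.*

*Proof.* A change of variables gives $\int_A\Lambda\pi\le\sum_k\int_{T_k(A\cap\mathcal D_k)}\pi\le1$. Apply Markov's inequality and average over the data. ∎

### B.1 Moving One Object

We may assume that exactly $m$ distinct entries are read. Fix a ball with center $o$ and radius $4r$ in the support of the prior. Let

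$$s=c_1\min\{1,\sqrt{N\log N/m}\},\qquad c_1\le r.$$

Let $e$ be the unit vector pointing from $x_1$ to $o$. For $n\ge2$, let $\mathcal D_n=\{|x_n-o-2re|<r\}$, and let $T_n$ replace $x_n$ by $x_n+se$. This map preserves volume and stays in the support. On $\mathcal D_n$, the angle between $x_n-x_1$ and $e$ has cosine at least $1/2$. So $T_n$ increases $|x_n-x_1|$ by at least $s/2$.

Let $A$ be the set of $X$ such that

$$\big||x_n-x_1|-|\hat x_n-\hat x_1|\big|<s/4\qquad\text{for all }n\ge2.$$

It contains $\{\operatorname{dist}(\hat X,X)<s/8\}$. A point of $T_n(A\cap\mathcal D_n)$ violates the $n$th inequality and no other, so these sets are disjoint.

With probability $1-O(1/N)$, the set $S=\{n:X\in\mathcal D_n\}$ has at least $cN$ elements. The prior density of one location is bounded above and below on its support, so

$$\sum_{n\in S}\log\frac{\pi(T_nX)}{\pi(X)}\ge-CN+\sum_{i=1}^m\xi_i.$$

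Here $\xi_i$ is the sum of the at most two log-likelihood ratios that involve the $i$th entry read. By (2), $|\xi_i|\le Cs$, and the mean of $\xi_i$ given $X$ and the earlier entries is at least $-Cs^2$. Chebyshev's inequality for the associated martingale shows that, with probability $1-O(1/N)$,

$$\sum_i\xi_i\ge-Cms^2-s\sqrt{mN}\ge-C(ms^2+N).$$

Jensen's inequality then gives $\Lambda(X)\ge cN\exp(-Cms^2/N)$. This is at least $c\sqrt N$ if $c_1$ is small. Lemma 6 proves Theorem 2. ∎

### B.2 Reflecting Part of a Chain

Let $N=q^4+1$ and $\kappa=\lfloor c_1\log N\rfloor$. Make each block $V_k=\{(k-1)q+1,\dots,kq+1\}$, $k\le q^3$, a clique. Consecutive blocks share the vertex $kq+1$. Between each two consecutive blocks, add a matching of $\kappa$ edges that avoids all shared vertices.

Deleting fewer than $\kappa$ vertices leaves an edge of each matching, so the graph is $\kappa$-vertex-connected. To check the assumption of SSH, split each $J_n$ into two parts, the first of size $\ell_N=\lfloor q/4\rfloor$. Two vertices of one block have at least $q-1-2\ell_N\ge\ell_N$ common neighbors outside their first parts. So the links form a connected graph.

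For $k<q^3$, let $T_k$ negate the first coordinate of every $x_n$ with $n>kq+1$. This preserves volume and the prior. It changes only the lengths of $\kappa$ matching edges and of the $q$ edges from $kq+1$ into $V_{k+1}$.

Suppose the first coordinate of $x_{kq+1}$ has absolute value at most $1/q$. Then each of those $q$ lengths changes by at most $2/q$, and (2) gives

$$\pi(T_kX)/\pi(X)\ge e^{-C-C\kappa}\ge cN^{-1/4}$$

for small $c_1$. With probability tending to one, this happens for at least $cq^2$ values of $k$. In that case $\Lambda(X)\ge cq$.

Let $\mathcal G$ be the event that every block has an unshared vertex located within $1/10$ of $(1,\dots,1)$. Then $\mathbb P[\mathcal G]\to1$. Put $A=\mathcal G\cap\{\operatorname{dist}(\hat X,X)<1/3\}$. Corresponding distances in any two members of $A$ differ by less than $4/3$.

Suppose $T_kX=T_{k'}X'$ with $k<k'$ and $X,X'\in A$. Passing from $X$ to $X'$ fixes $V_1$ and reflects the unshared vertices of $V_{k+1}$. Some distance therefore grows from at most $0.2$ to at least $1.8$, a contradiction. So the sets $T_kA$ are disjoint, and Lemma 6 proves Proposition 1. ∎

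## Appendix C: Proof of Theorem 3

The hyperparameters are known here, so $X$ and $\tilde X$ are exchangeable given the data. Every estimator therefore satisfies

$$\mathbb E\operatorname{dist}(\tilde X,X)\le2\,\mathbb E\operatorname{dist}(\hat X,X).$$

For the upper bounds it suffices to construct one good estimator.

Let $q=\lfloor B/3\rfloor$ or $q=\lfloor L/3\rfloor$. We may assume $q\ge C\log N$ for a large $C$, since otherwise the upper bounds are trivial. Starting at index 1, form consecutive disjoint blocks $V_1,U_1,V_2,\dots,U_{m-1},V_m$ of size $q$. For landmarks take $m=2$. For bands take $m$ as large as possible, so that $2\le m\le N/q$.

In both cases each $V_k\cup U_k\cup V_{k+1}$ is a clique. Also, every vertex is adjacent to all of some $V_k$ that does not contain it.

### C.1 Consistent Estimates of Blocks

**Lemma 7.** *From the entries inside a fixed clique of size $n$, one can compute bounded points $\hat y_i$ such that, with probability at least $1-Ce^{-cn}$, the true locations are well spread and*

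$$\min_\phi\sum_i|\phi(\hat y_i)-x_i|^2\le C.$$

*Proof.* The locations are well spread with the stated probability, by Hoeffding's inequality. Condition on them. Put $m_Y=(\mu(|y_i-y_j|))_{i<j}$ and $r(Y)^2=\min_\phi\sum_i|\phi(y_i)-x_i|^2$. Let $\hat Y$ minimize $|\delta-m_Y|^2$ over configurations in the support.

Lemma 5.4 of Tu et al. (2016) states that $n\times D$ matrices satisfy

$$\min_{O\text{ orthogonal}}\|Y-XO\|_F^2\le\frac{\|YY^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\sigma_D(X)^2},$$

where $\sigma_D$ is the $D$th singular value. Apply this to the centered configurations, whose Gram matrices are obtained by double centering the squared distances. For $Y$ in the support, it gives $|m_Y-m_X|^2\ge cn\,r(Y)^2$.

The process $Z(Y)=\langle\delta-m_X,m_Y-m_X\rangle$ on $\mathbb R^{nD}$ is invariant under isometries. Its increments are sub-Gaussian with scale $C\sqrt n\,\|Y-Y'\|_F$. A ball of radius $r$ has entropy integral at most $Cr\sqrt n$. So Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6) gives

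$$\sup_{\|Y-X\|_F\le r}|Z(Y)|\le Cnr$$

with probability at least $1-2e^{-n}$. Take a union bound over dyadic $r$ between $1$ and $C\sqrt n$. By minimality,

$$cn\,r(\hat Y)^2\le|m_{\hat Y}-m_X|^2\le2Z(\hat Y)\le Cn(1+r(\hat Y)),$$

so $r(\hat Y)\le C$. ∎

Let $X_k$ be the centered $q\times D$ matrix of true locations in $V_k$. Let $\hat X_k$ be the centered estimate from Lemma 7, and $\hat X_k^+$ its pseudoinverse.

When Lemma 7 succeeds on $V_k$, all singular values of $\hat X_k$ have order $\sqrt q$. The entries of $\hat X_k^+$ are then $O(1/q)$. Moreover, $A_k=\hat X_k^+X_k$ is within $Cq^{-1/2}$ of the orthogonal matrix that best aligns $\hat X_k$ with $X_k$. Its polar decomposition therefore satisfies

$$A_k=O_k(\mathrm{Id}+S_k),\qquad S_k=S_k^\top,\qquad\|S_k\|_F\le Cq^{-1/2},\qquad\|X_k-\hat X_kO_k\|_F\le C. \tag{10}$$

### C.2 Consistent Estimates of Rotations

We estimate $O_kO_{k+1}^\top$ with error of order $1/q$ and bias of order $1/q^2$. Let $\mathcal G_k$ be the event that Lemma 7 succeeds on $V_k$, $V_{k+1}$, $V_k\cup U_k$ and $U_k\cup V_{k+1}$, and that the locations in $U_k$ are well spread. This event does not involve the entries between $V_k$ and $V_{k+1}$.

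Align the estimates of $V_k\cup U_k$ and $U_k\cup V_{k+1}$ by least squares on $U_k$. An affine map whose squared norms sum to $O(1)$ over $q$ well-spread points is $O(q^{-1/2})$ on bounded sets. Apply this to the discrepancy between the two alignments with the truth. On $\mathcal G_k$, the combined configuration then has total squared error $O(1)$, up to one isometry.

For $i\in V_k$ and $j\in V_{k+1}$, let $\hat t_{ij}$ be the distance in the combined configuration, capped at the diameter of the support. With $t_{ij}=|x_i-x_j|$, we get $\sum_{i,j}(\hat t_{ij}-t_{ij})^2\le Cq$ on $\mathcal G_k$.

Now use the entries between $V_k$ and $V_{k+1}$ for a one-step correction:

$$W_{ij}=\hat t_{ij}^2+\frac{2\hat t_{ij}\,(\delta_{ij}-\mu(\hat t_{ij}))}{\mu'(\hat t_{ij})},\qquad T_k=-\tfrac12\,\hat X_k^+\,W\,(\hat X_{k+1}^+)^\top.$$

Given the locations and the other entries, the $W_{ij}$ are independent and bounded. By Taylor's theorem, their means are $t_{ij}^2+O((\hat t_{ij}-t_{ij})^2)$.

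Both pseudoinverses annihilate constant vectors. So replacing $W$ by $(t_{ij}^2)$ turns $T_k$ into $A_kA_{k+1}^\top$. On $\mathcal G_k$, each entry of $T_k$ thus has conditional bias $O(q^{-2}\cdot q)$ and conditional variance $O(q^{-4}\cdot q^2)$. Together with (10), this gives

$$O_k^\top T_kO_{k+1}=\Sigma_k+\Xi_k,\qquad\Sigma_k=\mathrm{Id}+S_k+S_{k+1},\qquad\mathbb E\big[\|\Xi_k\|_F^2\,\mathbf 1_{\mathcal G_k}\big]\le C/q^2.$$

Let $R_k$ be an orthogonal matrix nearest to $T_k$. Put $E_k=O_k^\top R_kO_{k+1}$ on $\mathcal G_k$, and $E_k=\mathrm{Id}$ otherwise. On $\mathcal G_k$, the matrix $\Sigma_k$ is symmetric with eigenvalues at least $1/2$, and $E_k$ maximizes $\langle E,\Sigma_k+\Xi_k\rangle$ over orthogonal $E$. Hence

$$\tfrac14\|E_k-\mathrm{Id}\|_F^2\le\langle\mathrm{Id}-E_k,\Sigma_k\rangle\le\langle E_k-\mathrm{Id},\Xi_k\rangle,$$

so $\|E_k-\mathrm{Id}\|_F\le4\|\Xi_k\|_F$.

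Replacing the location matrix $X$ by $XQ$, for a fixed orthogonal $Q$, preserves the joint law of the locations and the data. It also preserves $\mathcal G_k$, and it sends $E_k$ to $Q^\top E_kQ$. So $\mathbb EE_k$ commutes with every orthogonal matrix and is a multiple of $\mathrm{Id}$. Since $\operatorname{tr}(\mathrm{Id}-E_k)=\frac12\|E_k-\mathrm{Id}\|_F^2$, we conclude that

$$\mathbb E\|E_k-\mathrm{Id}\|_F^2\le C/q^2,\qquad\|\mathbb EE_k-\mathrm{Id}\|_F\le C/q^2. \tag{11}$$

### C.3 Completing the Proof

Let $P_k=E_1\cdots E_k$, with $P_{-1}=P_0=E_0=\mathrm{Id}$. Then

$$P_j-P_{j-1}=P_{j-2}(E_j-\mathbb EE_j)+P_{j-2}(\mathbb EE_j-\mathrm{Id})+P_{j-2}(E_{j-1}-\mathrm{Id})(E_j-\mathrm{Id}).$$

The matrix $E_j$ depends only on the locations and entries within $V_j\cup U_j\cup V_{j+1}$. It is therefore independent of $(E_i)_{i\le j-2}$. The first terms on the right thus form two martingale difference sequences, one for each parity of $j$. By (11) and the Cauchy–Schwarz inequality, the other two terms have expected norm $O(q^{-2})$. Doob's inequality gives

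$$\mathbb E\max_{k<m}\|P_k-\mathrm{Id}\|_F\le C\min\Big\{1,\frac{\sqrt m}{q}+\frac m{q^2}\Big\}\le\frac{C\sqrt m}{q}. \tag{12}$$

For each $n$, choose a block $V_k$ that does not contain $n$ and is fully adjacent to it. Let $\bar x_k$ be its mean location. Condition on the locations and on the entries inside $V_k$. Apply Lemma 4 with $z_j=O_k(x_j-\bar x_k)$, and with the rows of $\hat X_k$ as the $\hat z_j$. By (10), this yields $\hat y_n$ within $C\sqrt{\log N/q}$ of $O_k(x_n-\bar x_k)$.

With probability $1-O(1/N)$, all these bounds hold, all $\mathcal G_k$ occur, and every $|\bar x_k|$ is at most $C\sqrt{\log N/q}$. Define $\hat x_n=R_1\cdots R_{k-1}\hat y_n$. On this event $R_1\cdots R_{k-1}=O_1P_{k-1}O_k^\top$, so

$$|\hat x_n-O_1x_n|\le C\sqrt{\log N/q}+C\|P_{k-1}-\mathrm{Id}\|_F.$$

The estimator is bounded, so (12) gives

$$\mathbb E\operatorname{dist}(\hat X,X)\le C\big(\sqrt{\log N/q}+\sqrt m/q\big).$$

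Substituting $m=2$ or $m\le N/q$ proves both upper bounds.

Theorem 2 supplies the lower bounds that involve $\log N$. The remaining term comes from a slow rotation.

**Lemma 8.** *Consider the ball model on any graph $G$. Let $\psi:[N]\to\mathbb R$ satisfy $\psi_u=0$ and $\psi_v=1$, and put $\mathcal E(\psi)=\sum_{\{i,j\}\in G}(\psi_i-\psi_j)^2$. Every estimator satisfies*

$$\mathbb P\big[\operatorname{dist}(\hat X,X)\ge c\min\{1,\mathcal E(\psi)^{-1/2}\}\big]\ge1/4.$$

*Proof.* Let $Q(\alpha)$ rotate the first two coordinates by the angle $\alpha$. Put $s=c_1\min\{1,\mathcal E(\psi)^{-1/2}\}$ and $x_n'=Q(s\psi_n)x_n$. Then $X'$ has the same law as $X$.

The length of the edge $\{i,j\}$ changes by at most $Cs|\psi_i-\psi_j|$. By (2) and Pinsker's inequality, the laws of the data given $X$ and given $X'$ are within total variation distance $1/4$ if $c_1$ is small.

Let $t(X)=|x_u-x_v|$. By rotation invariance,

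$$t(X')^2-t(X)^2=2\langle x_u,(\mathrm{Id}-Q(s))x_v\rangle$$

has the law of $4\sin(s/2)(x_{u1}x_{v1}+x_{u2}x_{v2})$. The last factor has no atom at zero. So for some $c_2>0$, we have $|t(X')-t(X)|\ge4c_2s$ with probability at least $3/4$.

Let $\beta(X)$ be the conditional probability, given $X$, that $|t(\hat X)-t(X)|\ge2c_2s$. On the event just described, the total variation bound gives $\beta(X)+\beta(X')\ge3/4$. Hence $2\,\mathbb E\beta(X)\ge9/16$. The claim follows because $|t(\hat X)-t(X)|\le2\operatorname{dist}(\hat X,X)$. ∎

For $B$ bands, take $\psi_n=(n-1)/(N-1)$. Then $\mathcal E(\psi)\le NB\cdot B^2/(N-1)^2\le4B^3/N$. Lemma 8 gives the lower bound $c\min\{1,\sqrt{N/B^3}\}$, which completes the proof of Theorem 3. ∎
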